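\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Graph}{\mathcal{G}}
\newcommand{\Nodes}{\mathcal{V}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\Sus}{\mathcal{S}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Nbr}{\mathcal{N}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\ones}{\mathbf{1}}

\begin{document}

\title{Submodularity in the Control of Generalized\\ Discrete-time SIS
Epidemics: A Short Proof\\ via Infection Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Watkins and Pappas on
the predictive control of a generalized discrete-time $SIS$ epidemic. Their
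controller selects a set of susceptible nodes to protect now, assuming that
all susceptible nodes will be protected at every later time, and their
theorem states that the resulting objective is submodular. We observe that,
under this assumption, each edge is charged for the difference between the
infection durations of its endpoints, and that protecting a node sets its
duration to zero. This gives an exact formula for the marginal cost of
protecting a node, from which submodularity can be read off. The proof covers
the theorem in full, with no auxiliary lemma, no case analysis, and no outside
result on submodular functions. As a by-product, when the state and the model
parameters are known, an optimal action is given by one minimum cut with
explicit capacities.
\end{abstract}

\section{Introduction} \label{sec:intro}

Some diseases can be contracted again after recovery, and containing them
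calls for repeated decisions about whom to protect. On a contact network, both
the number of states of such an epidemic and the number of possible decisions
grow exponentially with the population. Much of the literature therefore works
with mean-field approximations (see \cite{Nowzari2016} for a survey), and
structural results for the exact stochastic process are of particular value.

It was shown in \cite{Drakopoulos2014} that a dynamic curing policy ends a
Susceptible-Infected-Susceptible ($SIS$) epidemic quickly if its budget is
large enough, although the policy is hard to compute. Efficient approximations
to it were developed in \cite{Yi2022}. Submodularity was used in
\cite{Kempe2003} to select the seeds of a cascade, and in \cite{Cheng2024} to
select interventions in a mean-field $SIS$ model. Our subject is the
controller of Watkins and Pappas \cite{Watkins2018}, which acts on the exact
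discrete-time process. It weighs the present cost of protecting a set of nodes
against the expected future cost of a rollout policy that protects every
susceptible node. The main theorem of \cite{Watkins2018} is that this
objective is submodular.

The proof in \cite{Watkins2018}, which is the only one we know of, expands the
future cost over samples, times, and edges. It describes the trajectory of
each node according to its initial status, and reduces each term of the
expansion to an exclusive-or of two indicators. A separate lemma checks that
these terms are submodular, by running through the values of two constants and
the positions of two nodes relative to two nested sets and an added element.
The terms are then reassembled by closure under non-negative sums.

\smallskip
\noindent\textbf{Statement of Contributions:}
We prove the same theorem, under the same hypotheses, by computing the
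marginal cost of protecting a node exactly. The rollout is summarized by one
number per node, the duration of its infection. This removes the term-by-term
expansion and the exclusive-or lemma, and no other result on submodularity is
quoted in their place. Separately from the proof, we show that for a known
state and known parameters the objective is a cut capacity which can be
computed without simulation. This confirms the suggestion in
\cite[Section III-B]{Watkins2018} that the problem may have enough structure
for a specialized exact algorithm.

The ingredients have precedents. Comparing all decisions on the same
randomness is standard \cite{Kempe2003}. The fact that protecting a node
erases its own infection and affects no other node appears in
\cite{Watkins2018}, and we rederive it below. Resetting a chosen set of labels
to a common value under a metric edge cost is the expansion move of Boykov,
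Veksler, and Zabih \cite{Boykov2001}, whose submodularity is known to come
from the triangle inequality \cite{Kolmogorov2004}. The minimization of
submodular quadratic functions of binary variables by cuts goes back to
\cite{Hammer1965,Picard1975}. Our contribution is to recognize that infection
durations put the epidemic objective in this form.

\section{Problem Statement} \label{sec:problem}

This section recalls the setting of \cite{Watkins2018}. We describe the
process in Section~\ref{subsec:epidemic}, the available actions in
Section~\ref{subsec:actuation}, and the objective in
Section~\ref{subsec:control}.

\subsection{Epidemic Model} \label{subsec:epidemic}

Let $\Graph=(\Nodes,\Edges)$ be an undirected graph with $n$ nodes, and let
$\Nbr_i$ be the set of neighbors of node $i$. At each integer time, a node
occupies either the susceptible compartment $S$ or one of $p$ infected
compartments $I_1,\dots,I_p$. For a state $X$, we write $\Sus(X)$ and
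$\Inf(X)$ for the sets of susceptible and infected nodes, and $X_i^S$ for the
indicator that $i\in\Sus(X)$.

At each step, Bernoulli variables $Y_{ij}$ with means $\beta_{ij}$ are drawn.
A susceptible node $i$ moves to $I_1$ if $Y_{ij}=1$ for some currently
infected neighbor $j$, and otherwise stays in $S$. From then until its return
to $S$, the node follows its own Markov chain on $\{S,I_1,\dots,I_p\}$, which
reaches $S$ with probability one from every compartment. The Bernoulli
variables and the recovery chains are mutually independent. Since the chains
are finite, recovery times have finite means.

\subsection{Actuation Model} \label{subsec:actuation}

An action is a set $\Pro$ of protected nodes. A susceptible node in $\Pro$
remains susceptible at the next time, and all other transitions are as above.
Each edge $\{i,j\}$ has a cost $c_{ij}=c_{ji}\geq 0$, and the action costs
\begin{equation} \label{eq:C}
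\Cost(\Pro|X)\triangleq\sum_{i\in\Pro\cap\Sus(X)}\;
\sum_{j\in\Nbr_i\cap\Inf(X)}c_{ij}.
\end{equation}
Infected members of $\Pro$ affect neither the dynamics nor the cost, so we
take $\Pro\subseteq\Sus(X)$.

\subsection{Optimal Control Problem} \label{subsec:control}

Let the current time be $0$ and the current state be $X$. Suppose that $\Pro$
is protected at time $0$, and that the \emph{rollout policy} protects all
susceptible nodes at each time $\tau\geq1$. The expected future cost is
\begin{equation} \label{eq:Q}
Q(\Pro|X)\triangleq\bE\Big[\sum_{\tau=1}^{\infty}\sum_{\{i,j\}\in\Edges}
c_{ij}\big(X_i^S(\tau)\oplus X_j^S(\tau)\big)\Big],
\end{equation}
where $\oplus$ is exclusive or. In words, an edge is charged whenever exactly
one of its endpoints is infected. For a weight $\mu\in[0,1]$, the controller
minimizes
\begin{equation} \label{eq:h}
h_X(\Pro)\triangleq\mu\,\Cost(\Pro|X)+(1-\mu)\,Q(\Pro|X)
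\end{equation}
over all $\Pro\subseteq\Sus(X)$.

\section{Analysis of the Predictive Controller} \label{sec:analysis}

Section~\ref{subsec:math} recalls the definition of submodularity, and
Section~\ref{subsec:proof} contains the whole proof of the theorem.
Section~\ref{subsec:cut} gives an algorithmic consequence, on which the proof
does not depend.

\subsection{Mathematical Preliminaries} \label{subsec:math}

Submodularity asks that the marginal cost of an element not grow when other
elements are added first.

\begin{defn}[Submodular Functions] \label{defn:submod}
Let $\Omega$ be a finite set. A function $f:2^\Omega\to\mathbb{R}$ is
\emph{submodular} if
\[
f(B\cup\{z\})-f(B)\leq f(A\cup\{z\})-f(A)
\]
whenever $A\subseteq B\subseteq\Omega$ and $z\in\Omega\setminus B$.
\end{defn}

\subsection{Submodularity of the Objective} \label{subsec:proof}

The following is Theorem~1 of \cite{Watkins2018}.

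\begin{theorem}[Submodularity of the Objective] \label{thm:main}
For every process as in Section~\ref{subsec:epidemic}, all edge costs
$c_{ij}\geq0$, every $\mu\in[0,1]$, and every state $X$, the function $h_X$
in \eqref{eq:h} is submodular on the ground set $\Sus(X)$.
\end{theorem}

\begin{proof}
Run all actions with the same Bernoulli variables and recovery chains. Let
$T_i$ be the number of times $\tau\geq1$ at which node $i$ is infected when
the action at time $0$ is $\emptyset$. The rollout allows no new infection
after time $1$, so these times are $1,\dots,T_i$, and $\bE[T_i]<\infty$.

Protecting a susceptible node at time $0$ replaces its duration by zero. It
changes no other duration, because the infections arriving at time $1$ come
only from $\Inf(X)$, and recovery does not depend on other nodes. Under the
action $\Pro$, node $i$ thus has duration $u_iT_i$, where $u_i=0$ for
$i\in\Pro$ and $u_i=1$ otherwise. An edge is charged from the time one
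endpoint is healthy until both are, so
\begin{equation} \label{eq:durations}
Q(\Pro|X)=\sum_{\{i,j\}\in\Edges}c_{ij}\,\bE\,|u_iT_i-u_jT_j|.
\end{equation}

Now add a node $z\in\Sus(X)\setminus\Pro$ to $\Pro$. This raises $\Cost$ by
$\Cost(\{z\}|X)$ and turns $u_z$ from $1$ to $0$. In \eqref{eq:durations},
only the edges $\{z,j\}$ are affected. As $|a-b|=a+b-2\min(a,b)$, the number
of charges on such an edge changes by
\[
u_jT_j-|T_z-u_jT_j|=2u_j\min(T_z,T_j)-T_z.
\]
Therefore
\begin{multline} \label{eq:marginal}
h_X(\Pro\cup\{z\})-h_X(\Pro)=\mu\,\Cost(\{z\}|X)\\
+(1-\mu)\sum_{j\in\Nbr_z}c_{zj}\,\bE\big[2u_j\min(T_z,T_j)-T_z\big].
\end{multline}
The right side depends on $\Pro$ only through the $u_j$, whose coefficients
are non-negative. Enlarging $\Pro$ can only lower the $u_j$, so it can only
lower \eqref{eq:marginal}.
\end{proof}

The formula also explains the theorem. An edge costs nothing while both of its
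endpoints are infected. Protecting $z$ gives up this saving on the edge
$\{z,j\}$, but if $j$ is already protected, there is no saving to give up.

\begin{remark}[On Dependence and Uncertainty]
The argument uses the joint law of the durations only through the finiteness
of their means. It therefore applies unchanged if transmissions or recovery
times are correlated, or if recovery times have arbitrary laws with finite
means, provided that the joint law of these random inputs does not depend on
the action. In particular, it covers random spreading parameters whenever the
durations remain integrable.
\end{remark}

\subsection{Computing Optimal Sets with One Cut} \label{subsec:cut}

We return to the independent model of Section~\ref{subsec:epidemic}. With the
durations $T_i$ defined in the proof above, set
\[
m_i\triangleq\bE[T_i],\qquad m_{ij}\triangleq\bE[\min(T_i,T_j)].
\]
Join a new node $o$ to every node of $\Graph$, and give the edges
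$\{i,j\}\in\Edges$ and $\{i,o\}$ the capacities
\begin{align*}
w_{ij}&\triangleq c_{ij}\big(\mu\,(X_i^S\oplus X_j^S)+(1-\mu)\,m_{ij}\big),\\
w_{io}&\triangleq(1-\mu)\sum_{j\in\Nbr_i}c_{ij}\,(m_i-m_{ij}).
\end{align*}
These are non-negative, since $0\leq m_{ij}\leq m_i$.

\begin{corollary}[Reduction to a Minimum Cut] \label{cor:cut}
In the setting of Theorem~\ref{thm:main}, for each $\Pro\subseteq\Sus(X)$ the
value $h_X(\Pro)$ equals the capacity of the cut between $\Pro\cup\{o\}$ and
$\Nodes\setminus\Pro$. Given the state, the costs, $\mu$, and the transition
probabilities, a minimizer of $h_X$ can be computed exactly in
$O\big((n+|\Edges|)p^6+n^3\big)$ arithmetic operations.
\end{corollary}

\begin{proof}
For $u_i,u_j\in\{0,1\}$, the identity $|a-b|=a+b-2\min(a,b)$ and the identity
$2u_iu_j=u_i+u_j-|u_i-u_j|$ give
\begin{multline*}
\bE\,|u_iT_i-u_jT_j|=m_iu_i+m_ju_j-2m_{ij}u_iu_j\\
=m_{ij}|u_i-u_j|+(m_i-m_{ij})u_i+(m_j-m_{ij})u_j.
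\end{multline*}
Infected nodes have $u_i=1$, so \eqref{eq:C} can be written as
\[
\Cost(\Pro|X)=\sum_{\{i,j\}\in\Edges}c_{ij}(X_i^S\oplus X_j^S)\,|u_i-u_j|.
\]
Together with \eqref{eq:durations}, these yield
\[
h_X(\Pro)=\sum_{\{i,j\}\in\Edges}w_{ij}|u_i-u_j|+\sum_{i\in\Nodes}w_{io}u_i,
\]
which is the stated cut capacity.

To compute the capacities, let $R_i$ be the $p\times p$ matrix of transition
probabilities of node $i$ among the infected compartments. Its spectral radius
is less than one, because recovery is certain. Let the row vector $\alpha_i$
list the probabilities that $i$ is in $I_1,\dots,I_p$ at time $1$ under the
action $\emptyset$. If $i$ starts in $I_k$, then $\alpha_i$ is the $k$th row
of $R_i$. If $i$ starts in $S$, then
\[
\alpha_i=\Big(1-\prod_{j\in\Nbr_i\cap\Inf(X)}(1-\beta_{ij})\Big)\,
(1,0,\dots,0).
\]
We have $\Pr(T_i\geq\tau)=\alpha_iR_i^{\tau-1}\ones$ for $\tau\geq1$, where
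$\ones$ is the all-ones column vector. The $T_i$ are independent, being
functions of disjoint families of independent inputs. Summing tail
probabilities gives the usual phase-type formulas (cf.~\cite{Neuts1981})
\begin{align*}
m_i&=\alpha_i(\mathrm{Id}-R_i)^{-1}\ones,\\
m_{ij}&=(\alpha_i\otimes\alpha_j)(\mathrm{Id}-R_i\otimes R_j)^{-1}\ones,
\end{align*}
where $\otimes$ is the Kronecker product. Each takes $O(p^6)$ operations by
Gaussian elimination.

If $\Inf(X)=\emptyset$, then $h_X$ is identically zero. Otherwise, merge
$\Inf(X)$ into a single terminal. The sets $\Pro\subseteq\Sus(X)$ then
correspond exactly to the cuts separating $o$ from that terminal. A minimum
two-terminal cut in a network with at most $n+1$ nodes and non-negative
capacities can be found in $O(n^3)$ operations \cite{Goldberg1988}.
\end{proof}

\section{A Numerical Example} \label{sec:example}

We illustrate the formulas on a triangle with unit edge costs, in which nodes
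$1$ and $2$ are susceptible and node $3$ is infected. Take $p=1$, and let all
transmission and recovery probabilities equal $1/2$. Then
$\Pr(T_i\geq\tau)=2^{-\tau}$ for every node, so $m_i=1$, $m_{ij}=1/3$, and
$\bE|T_i-T_j|=4/3$. By \eqref{eq:durations}, protecting zero, one, or two
nodes gives $Q=4$, $10/3$, or $2$, respectively. The first protection saves
$2/3$ and the second saves $4/3$. The difference is $2m_{12}$, in agreement
with \eqref{eq:marginal}.

The corresponding values of $h_X$ are $4(1-\mu)$,
$\mu+\frac{10}{3}(1-\mu)$, and $2$. For $2/5<\mu<1/2$, protecting one node is
worse than protecting none, yet protecting both is optimal. A controller that
adds nodes one at a time while the objective improves would miss this action,
whereas the minimum cut finds it.

\section{Conclusions and Future Work} \label{sec:conclude}

We have derived the submodularity theorem of Watkins and Pappas from a single
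expression for the rollout cost in terms of infection durations. For a known
state and known parameters, the same expression reduces the choice of an
optimal action to one minimum cut.

The argument relies on the rollout stopping all further transmission, since
this is what confines the effect of protecting a node to that node. It would
be interesting to determine which rollouts with partial or imperfect
protection still lead to a submodular objective.

\begin{thebibliography}{99}

\bibitem{Nowzari2016}
C.~Nowzari, V.~M. Preciado, and G.~J. Pappas, ``Analysis and control of
epidemics: A survey of spreading processes on complex networks,'' \emph{IEEE
Control Systems Magazine}, vol.~36, no.~1, pp.~26--46, 2016.

\bibitem{Drakopoulos2014}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis, ``An efficient curing
policy for epidemics on graphs,'' \emph{IEEE Trans. Network Science and
Engineering}, vol.~1, no.~2, pp.~67--75, 2014.

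\bibitem{Yi2022}
Y.~Yi, L.~Shan, S.~Wang, P.~E. Par\'e, and K.~H. Johansson, ``Dynamic curing
and network design in SIS epidemic processes,'' arXiv:2211.06028, 2022.

\bibitem{Kempe2003}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of influence
through a social network,'' in \emph{Proc. 9th ACM SIGKDD Conference},
pp.~137--146, 2003.

\bibitem{Cheng2024}
S.~Cheng, L.~Niu, B.~Ramasubramanian, A.~Clark, and R.~Poovendran, ``Modeling
and designing non-pharmaceutical interventions in epidemics: A submodular
approach,'' arXiv:2411.18982, 2024.

\bibitem{Watkins2018}
N.~J. Watkins and G.~J. Pappas, ``Control of generalized discrete-time SIS
epidemics via submodular function minimization,'' arXiv:1808.05239, 2018.

\bibitem{Boykov2001}
Y.~Boykov, O.~Veksler, and R.~Zabih, ``Fast approximate energy minimization
via graph cuts,'' \emph{IEEE Trans. Pattern Analysis and Machine
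Intelligence}, vol.~23, no.~11, pp.~1222--1239, 2001.

\bibitem{Kolmogorov2004}
V.~Kolmogorov and R.~Zabih, ``What energy functions can be minimized via graph
cuts?'' \emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, vol.~26,
no.~2, pp.~147--159, 2004.

\bibitem{Hammer1965}
P.~L. Iv\u{a}nescu (Hammer), ``Some network flow problems solved with
pseudo-Boolean programming,'' \emph{Operations Research}, vol.~13, no.~3,
pp.~388--399, 1965.

\bibitem{Picard1975}
J.-C. Picard and H.~D. Ratliff, ``Minimum cuts and related problems,''
\emph{Networks}, vol.~5, no.~4, pp.~357--370, 1975.

\bibitem{Neuts1981}
M.~F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models: An
Algorithmic Approach}. Johns Hopkins University Press, 1981.

\bibitem{Goldberg1988}
A.~V. Goldberg and R.~E. Tarjan, ``A new approach to the maximum-flow
problem,'' \emph{Journal of the ACM}, vol.~35, no.~4, pp.~921--940, 1988.

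\end{thebibliography}

\end{document}
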